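# Dynamic Servers with Arbitrary Rents

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *dynamic servers* problem of Charikar, Halperin, and Motwani, servers move through a metric space to serve requests, can be cloned and merged, and pay rent while they exist. Those authors left open the online problem in which the rent depends on time and location. We determine its competitive ratio, up to a constant factor, on every finite metric space. If rents are announced before they are paid and servers disappear only by merging, the ratio is within a constant factor of the ratio for metrical task systems on the same space. This holds for deterministic algorithms and for randomized algorithms against an oblivious adversary. On $N$ points the deterministic ratio is therefore $\Theta(N)$, and the randomized ratio is $O(\log^2 N)$, which is tight on some spaces. These two bounds also hold when servers can be discarded for free. For rents that depend only on location, we give a deterministic $O(\log n)$-competitive algorithm for $n$ requests. Finally, we reduce location-dependent cloning and merging costs to the $k$-server problem, when the comparison is with offline solutions that have at most $k$ servers at a time.

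## 1 Introduction

Charikar, Halperin, and Motwani [7] proposed a variant of the $k$-server problem in which the algorithm chooses how many servers to keep and pays rent for each. For a uniform rent they gave an $O(\log n)$-competitive algorithm, where $n$ is the number of requests. They noted that their video-on-demand application requires nonuniform rents, and that no online result was known for rents depending on time and location.

This extension contains two classical problems. With no rents, it contains the online Steiner tree problem. With no requests, one server suffices and the problem is a *metrical task system* [4]. The natural way to combine algorithms for the two multiplies their competitive ratios. We show that the losses can be made to add. Since the logarithmic loss is never of larger order than the task system ratio, we obtain our main result (Theorem 5.1):

> *On every finite metric space, dynamic servers with arbitrary rents and paid deletion has the same competitive ratio as metrical task systems, up to a universal constant factor. This holds for both deterministic and randomized algorithms.*

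*Paid deletion* is the formal model of [7], in which a server is removed by moving it to another server and merging the two. In this extended model randomization helps exponentially: the ratio drops from $\Theta(N)$ to $O(\log^2 N)$ on every $N$-point space.

Section 2 defines the model. Section 3 extends the space-time formulation of [7] and converts a strictly $\alpha$-competitive single-server algorithm into an $O(\alpha\log n)$-competitive algorithm. Section 4 gives the main reduction, with ratio $O(\alpha+\log N)$, or $O(\alpha+N)$ without additional randomness. Section 5 gives the matching lower bound. Section 6 treats free deletion and the applications, and Section 7 treats cloning and merging costs.

Two questions remain. With free deletion, our randomized bound is tight in the worst case, but we do not know whether the equivalence with task systems holds on every space. We also have no lower bound matching the result of Section 7.

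**Motivation and Applications.**

In video-on-demand [16] and web replication, a server is a stored copy, movement is transmission, and rent is the price of storage. Prices differ between sites and change over time. Our bounds apply to every network and require no assumption on the size or variation of the prices. They also extend to facility location with mobile facilities, where opening costs and client demands change arbitrarily from step to step (Section 6.2).

**Previous Work.**

For uniform rent on the line with free deletion, the deterministic ratio is $\Theta(\sqrt{\log n})$ [3, 13]. For nonuniform rents, [7] gives an offline 3-approximation on the line with free deletion. Zuo, Tang, Lee, and Cai [17] study the online problem with fixed location-dependent rents and a single transfer price. For general metrics we know of no earlier polylogarithmic bound. Treating all sets of points as the states of a task system gives only $2^{O(N)}$ deterministically and $O(N^2)$ with randomization.

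Our main algorithm descends from Algorithm Counter of [7], which removes a server once its rent matches the distance to another server. We credit other borrowed ideas where they are used.

## 2 The Problem with Arbitrary Rents

Let $(\mathcal M,d)$ be a metric space with $N\ge 2$ points. The input is a sequence of *events* $1,\dots,m$. Event $t$ is either a *request* $p_t\in\mathcal M$ or a *rent vector* $r_t:\mathcal M\to[0,\infty)$. After seeing an event, the algorithm may perform any number of operations:

- *move* a server, paying the distance;
- *clone* a server at its location, for free;
- *merge* two servers at the same location, for free.

If the event is a request, a server must then stand at $p_t$. If it is a rent vector, each server then pays the value of $r_t$ at its location. Initially there is one server, at a point $p_0$ that we regard as request $0$. Let $n$ be the number of other requests. The problem of [7] is the case $r_t\equiv1$.

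We call this model *paid deletion*. With *free deletion*, a server may also be discarded at no cost, provided another remains. For a solution $S$ and any metric $d'$ on $\mathcal M$, let $\mathrm{move}_{d'}(S)$ be the total $d'$-length of its moves, and let $\mathrm{cost}_{d'}(S)$ be this plus its rent. OPT denotes the optimal cost under $d$.

An algorithm is *$c$-competitive* if its expected cost is at most $c\cdot\mathrm{OPT}$ plus a constant independent of the input. It is *strictly* $c$-competitive if this constant is zero. The adversary is always oblivious.

A metrical task system is the problem with one server, no cloning, and no requests. Let $\mathrm{opt}(p,\sigma)$ be its optimal cost from the point $p$ on the rent sequence $\sigma$. For a request $s$ and $t\ge s$, put
$$\mathrm{opt}_s(t)=\mathrm{opt}(p_s,\text{ the rent vectors among events }s+1,\dots,t).$$
This quantity is nondecreasing in $t$ and can be computed online.

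An *ultrametric* is a metric $u$ with $u(p,q)\le\max\{u(p,z),u(z,q)\}$. For $x>0$, the relation $u(p,q)<x$ is an equivalence relation, whose classes we call *$x$-clusters*. Let $d_*(p,q)$ be the minimum, over paths from $p$ to $q$, of the length of the longest edge. Then $d_*$ is an ultrametric, and $d_*\le d\le (N-1)d_*$.

We use four known results.

**(F1)** The deterministic ratio of metrical task systems is $2N-1$ on every $N$-point space [4].

**(F2)** Their randomized ratio is $O(\log N)$ on every $N$-point ultrametric and $O(\log^2N)$ on every $N$-point space [6, 9].

**(F3)** Their randomized ratio is $\Omega(\log N)$ on every $N$-point space and $\Omega(\log^2N)$ on some $N$-point spaces [5].

**(F4)** There is a random ultrametric $u\ge d$ with $\mathbb E\,u(p,q)\le O(\log N)\,d(p,q)$ for all $p,q$ [11].

The lower bounds in [5] allow infinite costs. This makes no difference, since a single server can replace $r(p)$ by $\min_q(r(q)+2d(p,q))$ by stepping aside and returning.

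We will restart single-server algorithms often, so we must remove their additive constants. We use a repetition argument; compare [10].

**LEMMA 2.1.** *If the task system on $\mathcal M$ has a $c$-competitive algorithm from $p$, it has a strictly $(2c+2)$-competitive algorithm from $p$. The second is deterministic if the first is.*

*Proof.* Let $A(h)$ be the given algorithm's cost on a sequence $h$, and let $x_h$ be its final position. Let $\mathrm{opt}^\circ(h)$ be the optimal cost of starting and ending at $p$. The function
$$e(h)=\mathbb E[A(h)-d(x_h,p)]-c\cdot\mathrm{opt}^\circ(h)$$
is bounded above. Let $\varepsilon$ be the smallest positive distance, and fix $h$ with $e(h)\ge\sup e-\varepsilon$.

Let $z$ be the rent vector $z(x)=d(x,p)$. For any $\sigma$, the last rent paid on $h\sigma z$ is $d(x_{h\sigma z},p)$. Also, $\mathrm{opt}^\circ(h\sigma z)\le\mathrm{opt}^\circ(h)+2\,\mathrm{opt}(p,\sigma)$. Thus $e(h\sigma z)\le e(h)+\varepsilon$ implies
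$$\mathbb E[d(p,x_h)+A(h\sigma)-A(h)]\le 2c\cdot\mathrm{opt}(p,\sigma)+\varepsilon .$$
The left side is the expected cost of the algorithm $A'$ that privately simulates $A$ on $h$, moves to $x_h$, and then follows $A$.

The final algorithm stays at $p$ while the total rent there, including the current vector, is below $\varepsilon$. This is optimal. Afterwards $\mathrm{opt}(p,\sigma)\ge\varepsilon$, and the algorithm catches up with $A'$ and follows it. Its expected cost is at most $2c\cdot\mathrm{opt}(p,\sigma)+2\varepsilon$. □

## 3 The Space-Time Product Formulation

Form an undirected graph with one copy of $\mathcal M$, called a *level*, for each $i=0,1,\dots$. Edges within a level have the lengths given by $d$. The edge from $(p,i-1)$ to $(p,i)$ has length equal to the $i$th rent at $p$. Place a request at level $i$ if it follows exactly $i$ rent vectors. Let $D$ denote shortest-path distance. For uniform rent this is the product metric of [7].

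**LEMMA 3.1.** *(a) For requests $s<t$, $D(s,t)$ is the least cost of a single server that starts at $p_s$, pays the intervening rents, and ends at $p_t$.*

*(b) In either deletion model, a set $Z$ of at least two requests with pairwise distances at least $x$ satisfies $|Z|x\le2\,\mathrm{OPT}$.*

*Proof.* If a path visits a level twice, the part between the visits can be replaced by one edge of that level, by the triangle inequality. Hence some shortest path visits the levels in order, which proves (a). A solution traces a connected subgraph that contains all requests and has length at most its cost. Doubling the edges gives a tour through $Z$, which proves (b). □

Let $A$ be a single-server algorithm that is strictly $\alpha$-competitive from every starting point, where $\alpha\ge1$.

**Algorithm Net** maintains a set $Z_i$ of requests for each integer $i$. Request $0$ belongs to every $Z_i$. A later request $t$ joins $Z_i$ if its distance from all earlier members is at least $2^i$. Let $g_t=2^i$ for the largest $i$ such that $t$ joins $Z_i$. Put $g_t=0$ if there is no such $i$, and put $g_0=\infty$.

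If $0<g_t<\infty$, there is an earlier request $z$ with $g_z\ge2g_t$ and $D(z,t)<2g_t$. Call it the *parent* of $t$. The algorithm clones the parent's server and moves the clone to $p_t$, where it starts a fresh copy of $A$. When a rent vector makes $\mathrm{opt}_t$ exceed $2g_t$, this server merges into its parent's server before paying. Servers that leave at the same event leave youngest first. The initial server runs $A$ forever.

**THEOREM 3.1.** *Algorithm Net is strictly $O(\alpha\log(n+2))$-competitive in both deletion models.*

*Proof.* Let $z$ be the parent of $t$. At any event $t'$ survived by the server of $t$, Lemma 3.1(a) gives
$$\mathrm{opt}_z(t')\le D(z,t)+\mathrm{opt}_t(t')<4g_t\le2g_z.$$
So the parent's server is present when needed, at expected distance at most $4\alpha g_t$ from $p_z$. The server of $t$ has expected cost at most $(4\alpha+2)g_t$ to create, $2\alpha g_t$ to run, and $(6\alpha+2)g_t$ to delete. The total is at most $16\alpha g_t$.

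If $g_t=0$, let $z$ be the earliest request at distance zero from $t$. Then $z<t$, $g_z>0$, and $\mathrm{opt}_z(t)=0$. The server of $z$ is still at $p_z=p_t$, so $t$ costs nothing.

By Lemma 3.1(b), the number of requests $t\geq1$ with $g_t\ge2^i$ is at most $\sum_{j\ge i}2\,\mathrm{OPT}/2^j=4\,\mathrm{OPT}/2^i$. The $j$th largest of these values is therefore at most $4\,\mathrm{OPT}/j$, and their sum is $O(\log(n+2))\cdot\mathrm{OPT}$. Finally, the initial server costs at most $\alpha\cdot\mathrm{OPT}$, because the ancestry of any surviving offline server is a single-server solution. □

## 4 The Online Problem

We now replace the product of the two losses by a sum. For use in Section 6, we allow the single-server optimum to be measured in a second metric $d'$. In this section $\mathrm{opt}$ and $\mathrm{opt}_s$ refer to $d'$; the reader may take $d'=d$.

Fix an ultrametric $u\ge d$. Fix also a single-server algorithm $A$ whose expected cost under $d$ is at most $\alpha\cdot\mathrm{opt}(p,\sigma)$ for all $p$ and $\sigma$.

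**Algorithm Budget** creates one server for each request $s$, also called $s$. This server runs a fresh copy of $A$ from its *home* $p_s$. Its *budget* and *separation* are
$$b_s(t)=\alpha\cdot\mathrm{opt}_s(t),\qquad \delta_s(t)=\min\{u(p_s,p_j): j\text{ is a request},\ s<j\le t\},$$
where $\min\emptyset=\infty$. The separation counts only *later* requests, whether or not their servers are still present. Server $s$ *expires* at the first event $t$ with $b_s(t)\ge\delta_s(t)$. The newest server has infinite separation, so some server is always present.

Write $b_s$ for the current budget of $s$. The *reach* of a point $p$ is
$$R(p)=\min_{s\text{ present}}\max\{u(p,p_s),\,b_s\}.$$
A server attaining this minimum is the *contact* of $p$, with ties broken by index. To *delete* $s$, move it to the contact of $p_s$ among the other servers and merge it there. The algorithm handles events as follows.

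*(a) A request $p_t$.* Clone the contact of $p_t$ and move the clone to $p_t$. It becomes server $t$, with budget $0$. Then delete the expiring servers one at a time.

*(b) A rent vector $r_t$.* Delete the expiring servers one at a time, using the old budgets $b_s(t-1)$ to choose contacts. Then give $r_t$ to each remaining copy of $A$, and raise the budgets to $b_s(t)$.

All of these decisions depend only on the input and on $u$, and not on the random choices of $A$. The expected distance of server $s$ from its home is at most its expected running cost so far, and hence at most $b_s$. The contact of $p$ is therefore at expected distance at most $2R(p)$ from $p$.

For the analysis we give each request a *size* $\Lambda_s$. If $s$ expires at event $\tau_s$, put
$$\Lambda_s=\max\{b_s(\tau_s-1),\ \delta_s(\tau_s)\}.$$
If it never expires, put $\tau_s=m+1$ and $\Lambda_s=b_s(m)$. Since $b_s$ is nondecreasing and $\delta_s$ is nonincreasing, the expiry rule gives
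$$b_s(\tau_s-1)\le\Lambda_s\le b_s(\min\{\tau_s,m\}),\qquad \Lambda_s\le\delta_s(\tau_s-1).\tag{4.1}$$
In particular, the current budget of a present server never exceeds its size.

Let $\Lambda=\sum_s\Lambda_s$, and let $S$ be any solution with paid deletion. The analysis has two parts. Lemma 4.1 bounds the algorithm's cost in terms of $\Lambda$, and Lemma 4.2 bounds $\Lambda$ in terms of $S$. Together they prove the following theorem.

**THEOREM 4.1.** *For every solution $S$ with paid deletion, the expected cost of Algorithm Budget is at most*
$$8\alpha\cdot\mathrm{cost}_{d'}(S)+18\,\mathrm{move}_u(S).$$

In both proofs, $L(x)$ denotes the number of moves of $S$ with $u$-length at least $x$. These are exactly the moves between different $x$-clusters, and $\int_0^\infty L(x)\,dx=\mathrm{move}_u(S)$.

**LEMMA 4.1.** *The expected cost of Algorithm Budget is at most $8\Lambda+2\,\mathrm{move}_u(S)$.*

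*Proof.* By (4.1), the copies of $A$ have total expected cost at most $\Lambda$. It remains to account for creations and deletions.

Call an $x$-cluster *covered* if it contains the home of a present server whose budget is less than $x$. The $x$-cluster of $p$ is covered exactly when $R(p)<x$. Let $U(x)$ count the times that an $x$-cluster becomes uncovered. Let $V(x)$ count the times that one becomes covered after event $0$.

We first claim that
$$U(x)\le|\{s:\Lambda_s\ge x\}|.\tag{4.2}$$
Suppose a cluster $C$ has just become uncovered, and let $s$ be the most recently created server with home in $C$. If $s$ is present, its budget is at least $x$, so $\Lambda_s\ge x$. If $s$ has been deleted, every request in $(s,\tau_s]$ lies outside $C$, since creation precedes deletion within an event. Hence $\Lambda_s\ge\delta_s(\tau_s)\ge x$. Only a new request in $C$ can cover $C$ again, so $s$ is charged at most once for this $x$. This proves (4.2), and thus $\int U\le\Lambda$.

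Next, $S$ must enter every $x$-cluster that contains a request, except the one containing $p_0$. At most $L(x)+1$ clusters are therefore covered at the end, and one is covered at the start. It follows that $V(x)\le U(x)+L(x)$, so
$$\int V\le\Lambda+\mathrm{move}_u(S).$$

Creating server $t$ has expected cost at most $2R(p_t)$. For every $x\le R(p_t)$, it covers a previously uncovered $x$-cluster. All creations together therefore cost at most $2\int V$.

Finally, consider the deletion of $s$, and let $R$ be the reach of $p_s$ among the other servers. The expected cost is at most $\Lambda_s+2R$. For every $x$ with $\Lambda_s<x\le R$, the deletion uncovers the $x$-cluster of $p_s$. All deletions together therefore cost at most $3\Lambda+2\int U\le5\Lambda$. Adding the three contributions proves the lemma. □

**LEMMA 4.2.** $\Lambda\le\alpha\cdot\mathrm{cost}_{d'}(S)+2\,\mathrm{move}_u(S)$.

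*Proof.* When $S$ serves request $s$, place a token $s$ on a server of $S$ at $p_s$. The token travels with this server. It stays on the original at a cloning and passes to the resulting server at a merge. Because deletion is paid, no token is lost.

Ignore requests of size zero. For every other request $s$, let the *window* $W_s$ begin when $S$ serves $s$. It ends when $S$ pays the last rent vector among events $s+1,\dots,\min\{\tau_s,m\}$. Such a vector exists by (4.1). The same inequalities give two properties.

(i) The moves and rents of token $s$ during $W_s$ cost at least $\Lambda_s/\alpha$ under $d'$, since they form a single-server solution from $p_s$.

(ii) Every later request $j$ served during $W_s$ has $u(p_s,p_j)\ge\Lambda_s$, since $j<\tau_s$.

Call $s$ *shared* if, at some moment of $W_s$, its token is on the same server as the token of a later request.

Charge each unshared request to the moves and rents in (i). No payment is charged twice, since otherwise the earlier of the two requests would be shared. The unshared requests thus have total size at most $\alpha\cdot\mathrm{cost}_{d'}(S)$.

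Now fix $x>0$. Let $s$ be shared with $\Lambda_s\ge x$, and let $C$ be the $x$-cluster of $p_s$. During $W_s$, token $s$ meets a later token, which started outside $C$ by (ii). Hence some move of $S$ during $W_s$ enters or leaves $C$. Charge $s$ to that move.

By (ii) again, requests in $C$ of size at least $x$ have disjoint windows. Each move counted by $L(x)$ leaves one $x$-cluster and enters one, so it is charged at most twice. There are therefore at most $2L(x)$ shared requests of size at least $x$. Integrating over $x$ bounds their total size by $2\,\mathrm{move}_u(S)$. □

Take $d'=d$ in Theorem 4.1, and either draw $u$ from (F4) or set $u=(N-1)d_*$.

**COROLLARY 4.1.** *Suppose a single-server algorithm is strictly $\alpha$-competitive from every point. Then dynamic servers with paid deletion has a strictly $O(\alpha+\log N)$-competitive randomized algorithm. If the single-server algorithm is deterministic, there is also a strictly $O(\alpha+N)$-competitive deterministic algorithm.*

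## 5 Lower Bound for Online Algorithms

An online algorithm might hope to hedge against future rents by keeping several servers. The next lemma shows that this gains at most a constant factor.

**LEMMA 5.1.** *A $c$-competitive dynamic servers algorithm yields a task system algorithm with ratio $c$ if deletion is paid, and with ratio $2c$ if deletion is free. The conversion uses no randomness.*

*Proof.* Run the algorithm on the rent sequence with no requests. The dynamic servers optimum is at most the single-server optimum. With paid deletion, follow a token placed on the initial server.

With free deletion, regard a merge as discarding one of the two servers. The history of the servers is then a tree that branches at clonings. When the token's server is discarded, the token retraces its history to the latest branching that has a living descendant, and walks forward to that descendant. A retraced move has no living descendant and is never used again. Each move is thus traversed at most once in each direction, and each rent paid by the token is also paid by the algorithm. □

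**THEOREM 5.1.** *Let $\mathcal M$ be any metric space with $N\ge2$ points, and let $c$ be the deterministic (respectively, randomized) competitive ratio of metrical task systems on $\mathcal M$. The deterministic (respectively, randomized) competitive ratio of dynamic servers on $\mathcal M$ with arbitrary rents and paid deletion lies between $c$ and $O(c)$. The implied constant is universal.*

*Proof.* The lower bound is Lemma 5.1. Lemma 2.1 and Corollary 4.1 give the upper bounds $O(c+N)$ and $O(c+\log N)$, respectively. Both are $O(c)$, by (F1) and (F3). □

In particular, the deterministic ratio is $\Theta(N)$ on every space. The randomized ratio is $\Theta(\log N)$ on every ultrametric and $\Theta(\log^2N)$ in the worst case.

## 6 Free Deletion

The proof of Lemma 4.2 needs tokens that are never lost. We restore this property by measuring the offline solution in an ultrametric, where paying for deletions is cheap.

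**LEMMA 6.1.** *Let $u$ be an ultrametric. Every solution $S$ with free deletion can be converted into a solution $S'$ with paid deletion, the same rent, and $\mathrm{move}_u(S')\le2\,\mathrm{move}_u(S)$.*

*Proof.* Replace each discard by a merge into a $u$-nearest other server. Fix $x$, and consider the number of $x$-clusters occupied by $S$. It starts at one and remains positive. It rises only at moves of length at least $x$, and then by at most one. It falls at each discard whose replacement has length at least $x$. So there are no more such replacements than such moves. Integrate over $x$. □

For the deterministic bound we need a single-server algorithm that competes with the smaller metric $d_*$. We adapt the traversal algorithm of Borodin, Linial, and Saks [4].

**LEMMA 6.2.** *There is a deterministic single-server algorithm whose cost under $d$ is at most $40N$ times the single-server optimum under $d_*$, from every starting point.*

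*Proof.* Spread each rent vector evenly over a unit of time, and allow the algorithm to move during that unit. It can be simulated at no greater cost by following the same route and paying the whole vector at the cheapest point visited.

Fix a minimum spanning tree of $(\mathcal M,d)$. For a power of two $B$, its edges shorter than $B$ span the $B$-clusters of $d_*$. For such a cluster $K$, define $\mathrm{Sweep}(K,B)$ as follows; it may start at any point of $K$ and returns there. If $K$ is a single point, wait until rent $B/2$ has been paid. Otherwise, walk around the spanning tree of $K$. On first reaching each $(B/2)$-cluster $K'\subseteq K$, execute $\mathrm{Sweep}(K',B/2)$ twice.

An offline server that is in $K$ when a sweep starts pays at least $B/2$ during the complete sweep. For a single point, it either pays the rent or leaves at cost at least $B$. Otherwise, it either leaves its $(B/2)$-cluster at cost at least $B/2$, or pays $B/4$ in each of the two sweeps of that cluster, by induction.

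Unrolling the recursion, each point contributes rent $B/2$ to a sweep. A tree edge of length $\ell$ contributes at most $\sum_{B'>\ell}2\ell B/B'\le4B$, where $B'$ ranges over powers of two. A sweep thus costs at most $5NB$.

Let $B_0$ be a power of two no larger than the smallest positive distance. Sweep the $B$-cluster of the starting point for $B=B_0,2B_0,4B_0,\dots$. If the input ends during the first sweep, the algorithm is optimal. If it ends during the sweep with parameter $B>B_0$, the algorithm has paid at most $10NB$. The offline server has paid at least $B/4$, either during the preceding sweep or by leaving that sweep's cluster beforehand. □

**THEOREM 6.1.** *With arbitrary rents and free deletion, the deterministic competitive ratio is $\Theta(N)$ on every $N$-point space. The randomized ratio is $O(\log^2N)$ on every such space and $\Omega(\log^2N)$ on some. The upper bounds are strict and hold even if the online algorithm pays for its own deletions.*

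*Proof.* The lower bounds follow from Lemma 5.1, (F1), and (F3). Let $S$ be an optimal solution with free deletion.

For the randomized bound, draw $u$ from (F4) and set $d'=u$. Applying (F2) and Lemma 2.1 to $(\mathcal M,u)$ gives an algorithm $A$ with $\alpha=O(\log N)$; its cost under $d$ is at most its cost under $u$. By Lemma 6.1 and Theorem 4.1, Algorithm Budget has expected cost $O(\log N)\cdot\mathrm{cost}_u(S)$. The expectation of this over $u$ is $O(\log^2N)\cdot\mathrm{OPT}$.

For the deterministic bound, set $d'=d_*$ and $u=(N-1)d_*$, and take $A$ from Lemma 6.2. Lemma 6.1 and Theorem 4.1 bound the cost by $O(N)\cdot\mathrm{cost}_{d_*}(S)\le O(N)\cdot\mathrm{OPT}$. □

### 6.1 Fixed Rents and Video-on-Demand

Suppose that all rent vectors equal one arbitrary vector $r$. With free deletion, this is the video-on-demand model discussed in [7].

**COROLLARY 6.1.** *For fixed location-dependent rents, in either deletion model, there is a deterministic strictly $O(\log(n+2))$-competitive algorithm and a randomized strictly $O(\log N)$-competitive algorithm.*

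*Proof.* Our reductions run $A$ only on consecutive rent vectors of the input. It therefore suffices to handle repetitions of $r$. The optimum from $p$ for $j$ repetitions is $f(j)=\min_x(d(p,x)+jr(x))$.

If $r(p)=0$, stay at $p$. Otherwise, let phase $i$ consist of the steps $j$ with $2^{i-1}<f(j)\le2^i$. Since $\mathcal M$ is finite, some point $x_i$ satisfies $d(p,x_i)+jr(x_i)\le2^i$ throughout this phase. Spend the phase at $x_i$ and then return to $p$, at total cost at most $2^{i+1}$. This algorithm is strictly $8$-competitive.

The deterministic bound follows from Theorem 3.1. For the randomized bound, use this single-server algorithm on $(\mathcal M,u)$ in the proof of Theorem 6.1. □

The deterministic bound is optimal among strict ratios for general metrics. With zero rents the algorithm's moves form an online Steiner tree, so the $\Omega(\log n)$ lower bound of Imase and Waxman [12] applies.

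### 6.2 Facility Location with Mobile Facilities

Suppose that step $t$ reveals a rent vector $r_t$ and demands $w_t:\mathcal M\to[0,\infty)$. The algorithm uses the server operations to reach a set $F$ of locations. Besides the movement, it pays
$$\sum_{p\in F}r_t(p)+\sum_q w_t(q)\,d(q,F).\tag{6.1}$$
We sample requests from the demands, as in [2, 8].

**COROLLARY 6.2.** *The randomized bounds of Theorems 5.1 and 6.1 hold for this problem, with paid and free deletion respectively.*

*Proof.* The lower bounds use zero demands. For the upper bounds, choose an integer $K\ge\max\{1,\sum_qw_t(q)\}$ and simulate $K$ rounds of dynamic servers for step $t$. Each round consists of the rent vector $r_t/K$ followed by at most one request, which is $q$ with probability $w_t(q)/K$. An offline solution can serve the sampled requests by round trips. Hence the expected optimum of the simulated input is at most twice the original optimum.

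Let $F_j$ be the configuration that pays the rent in round $j$. Serving a request $q$ from it costs at least $d(q,F_j)$. In expectation, the average of (6.1) over $F_1,\dots,F_K$ is thus at most the simulated cost of these rounds. Use the best $F_j$, and reach it by replaying the simulated operations. The expected total is at most twice the expected simulated cost. □

## 7 Cloning and Merging Costs

Charikar, Halperin, and Motwani also asked about location-dependent costs for the other two operations. Suppose deletion is paid, cloning at $p$ costs $\kappa(p)\in[0,\infty)$, and merging at $p$ costs $\mu(p)\in[0,\infty)$. Rents remain arbitrary. Let $\mathrm{OPT}_k$ be the optimal cost among solutions with at most $k$ servers at every event.

**THEOREM 7.1.** *Fix $k$, and suppose every metric space admits a $\gamma$-competitive $k$-server algorithm. Then there is a randomized online algorithm with expected cost $O(\gamma\log^2N)\cdot\mathrm{OPT}_k$ plus a constant independent of the input. If the $k$-server algorithms are deterministic, there is a deterministic algorithm with factor $O(\gamma N)$.*

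The bound $\gamma=2k-1$ of [14] gives the deterministic factor $O(kN)$. A recent preprint [15] states a randomized bound $\gamma=O(\log^2(k+1))$ for every metric space, including infinite ones. With that result the factor is $O(\log^2(k+1)\log^2N)$.

*Proof.* Define the 1-Lipschitz function
$$\varphi(p)=\tfrac12\min_x\big(d(p,x)+\kappa(x)\big)+\tfrac12\min_x\big(d(p,x)+\mu(x)\big),$$
and let $\Phi$ be its maximum. A cloning or merge at $p$ can be carried out for at most $6\varphi(p)$, by a detour to the minimizing point.

*A $k$-server instance.* Add to the graph of Section 3 a vertex $o$, joined to each $(p,i)$ by an edge of length $\varphi(p)$. Request $t$ is at distance $\varphi(p_t)$ from $o$, and the distance between requests becomes
$$\bar D(s,t)=\min\{D(s,t),\ \varphi(p_s)+\varphi(p_t)\}.$$
To fix the space in advance, glue the graphs of all rent sequences along their common prefixes, and identify points at distance zero. The shortcutting in Lemma 3.1 shows that this preserves distances within each input. Run the $k$-server algorithm on the requests, with all its *virtual* servers initially at $o$.

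Split the solution attaining $\mathrm{OPT}_k$ into the lifetimes of its servers. Consider a lifetime that begins with a cloning and ends with a merge, and let $c$ be its cost including both operations. Every point $p$ that it visits has $\varphi(p)\le c/2$. A tour from $o$ through its requests therefore costs at most $2c$. At most $k+1$ lifetimes lack one of these two ends, and at most $k$ are present at any event. The $k$-server optimum is thus at most $2\,\mathrm{OPT}_k+2(k+1)\Phi$.

Let $X$ be the cost of the $k$-server algorithm plus $k\Phi$. Then $\mathbb EX\le2\gamma\,\mathrm{OPT}_k$ plus a constant. We condition on the random choices of that algorithm.

*The physical servers.* Let $H$ be the algorithm of Theorem 6.1, with strict ratio $\beta=O(\log^2N)$ or $O(N)$. Without requests it keeps one server, so it also provides a strictly $\beta$-competitive single-server algorithm $A$. We run one copy of $H$ on all the rent vectors, and give each virtual server at most one physical *worker*.

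To *draw* a worker at $p$, give $H$ a request at $p$ and clone its server there. After serving request $s$, a worker runs $A$ from $p_s$. To *retire* the worker, return it to $p_s$, give $H$ a request there, and merge the two servers. A worker is retired before any rent payment that would make $\mathrm{opt}_s$ exceed $\varphi(p_s)$.

At a virtual server's first request, draw a worker. Suppose it later serves $s$ and then $t$. If $D(s,t)\le\varphi(p_s)$, its worker is still present and moves to $p_t$. Otherwise, retire the worker if it is present, and draw a new one at $p_t$.

*The cost.* In the second case, $\varphi(p_s)\le\bar D(s,t)$ and $\varphi(p_t)\le2\bar D(s,t)$. Hence the values of $\varphi$ at all draws and retirements sum to $O(X)$. Between $s$ and $t$, a present worker has $\mathrm{opt}_s\le\min\{D(s,t),\varphi(p_s)\}\le\bar D(s,t)$. After its last request it has $\mathrm{opt}_s\le\Phi$. The workers' movement and rent therefore cost $O(\beta X)$ in expectation.

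With free deletion and no cloning or merging costs, the input of $H$ has a solution of cost $\mathrm{OPT}_k+O(X)$. Indeed, the offline solution already serves the draws. For a retirement it can leave a clone at the corresponding request $s$, which pays the intervening rents and returns to $p_s$ for at most $2\varphi(p_s)$. So the movement and rent of $H$ cost $O(\beta(\mathrm{OPT}_k+X))$ in expectation.

It remains to pay for clonings and merges. Those of the workers cost $O(X)$. For each request $p$ given to $H$, Algorithm Budget clones one server and merges it at most once. Both operations occur at points whose distance from $p$ is at most that server's total movement. Since $\varphi$ is 1-Lipschitz, these operations together cost $O(X)$ plus a constant times the movement of $H$. The total is $O(\beta(\mathrm{OPT}_k+X))$, and taking the expectation over $X$ completes the proof. □
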